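\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\bc}{\mathtt{bc}}
\newcommand{\st}{\mathtt{s}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{When Can Each Trait Have Its Own Instruments?\\
Identification and Efficiency in\\ Mendelian Randomization Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation analysis with Mendelian randomization (MR) needs genetic instruments for the exposure and for every mediator. Multivariable MR pools them into one set, whereas the MAGIC estimator of Lyu, Wu, Ma and Wang gives each trait its own set in order to gain precision. We ask what this choice can lose, allowing any fixed number of mediators, with independent variants and non-overlapping samples. When the sets are selected from the data, it can lose identification, although the estimating equations remain exactly unbiased and the pooled estimator remains consistent. Suppose genetic effects arise linearly from independent symmetric sources, at most one of them normal. We prove that MAGIC is identified for all values of the path coefficients if and only if the causal diagram has no cycle made of forward causal edges and distinct shared heritable factors. The original one-mediator diagram passes this test, but two mediators sharing two factors do not. Among square systems of equations with fixed weights determined by the selection pattern, only weighted pooling is identified for every nondegenerate distribution of effects. A stacked estimator is asymptotically at least as precise as both methods. When the relevant sets are known, the picture is different: the asymptotic covariance of MAGIC never exceeds $9/8$ times that of debiased multivariable MR, and this constant is sharp.
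\end{abstract}

\section{Introduction}

\subsection{Background and contribution}

Mediation analysis separates the direct effect of an exposure on an outcome from the effects that pass through intermediate traits. Mendelian randomization (MR) makes this possible under unmeasured confounding. It uses single nucleotide polymorphisms (SNPs) as instruments, and it needs only summary statistics from genome-wide association studies (GWAS). The direct effects are usually estimated by multivariable MR (MVMR), which regresses on all traits over the union of their selected SNPs \cite{carter}.

Lyu, Wu, Ma and Wang \cite{lyu} proposed a different design, called MAGIC. Its equation for the exposure runs over the SNPs selected for the exposure, and its equation for the mediator runs over those selected for the mediator. Corrections for the winner's curse and the ``loser's curse'' keep both equations unbiased. The resulting design matrix is not symmetric, and the authors need a separate argument to show that it is invertible. They do so for one mediator whose pleiotropic effects are unrelated to the SNP--exposure effects.

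Applications usually have several mediators. The case study in \cite{lyu} has six, including two blood pressure traits and three lipid traits, and treats them one at a time. Genetically related mediators call for a joint analysis, because an omitted one generally acts as correlated pleiotropy. Separate instrument sets are attractive here, since their gain can grow linearly with the number of traits. This leads to our question: \emph{when is it safe to give each trait its own instruments, and how much can be lost by doing so?}

On the identification side, our main result is an exact graphical answer (Theorem~\ref{thm:graph}). We model SNP effects as linear in independent sources, with causal edges among the traits and unobserved heritable factors. A \emph{mixed cycle} is a closed path through the traits whose steps follow a causal edge forward or cross a shared factor, with no factor used twice. Without such a cycle, the limiting design matrix of MAGIC is invertible for all coefficients and all source distributions. With one, it is singular at some coefficients, for every cutoff and every choice of symmetric sources of which at most one is normal. There MAGIC is inconsistent while pooled MVMR is asymptotically normal, and nearby their variance ratio is unbounded. The failure does not require strongly correlated traits. For fixed coefficients satisfying an explicit inequality and one sufficiently sparse source, it occurs at critical GWAS sample sizes (Theorem~\ref{thm:size}).

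On the methodological side, we show that no reweighting of the selection patterns escapes the problem. A square system with fixed weights is identified for every nondegenerate effect distribution only if it is weighted MVMR (Theorem~\ref{thm:rigid}). An overidentified system does escape it, and is asymptotically at least as precise as both MAGIC and pooling (Proposition~\ref{prop:stack}).

On the efficiency side, we return to the oracle setting of \cite{lyu}, where the relevant sets are known. Their Theorem 2 gives sufficient conditions for MAGIC to beat debiased MVMR, with two traits and equal standard errors. We find the worst case without those conditions. For any number of traits and any standard errors, the variance inflation is at most $9/8$, and the constant is sharp (Theorem~\ref{thm:oracle}). Thus an oracle comparison cannot reveal the unbounded loss that selection can cause.

\subsection{Existing literature}

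The closest work is \cite{lyu}. Its Lemma 2 establishes invertibility for one mediator, using the sign of a post-selection correlation, and the positive half of our criterion builds on that idea. Its bias corrections extend the rerandomization method of Ma, Wang and Wu \cite{ma}, which has since been adapted to sample structure \cite{liu}. Work on MVMR with many weak instruments \cite{yang,wu,grant} uses a common instrument set. The limiting design matrix is then a Gram matrix, and the problem studied here does not arise.

Models with shared heritable factors are used in \cite{morrison,darrous}. Mo and Zhao \cite{mo} identify bidirectional effects from independent non-normal sources, and show that selecting SNPs can destroy this independence. In our setting selection leaves the moment conditions valid, and only their rank fails. Graphical criteria for identifying linear structural equation models appear in \cite{drton,tramontano}. They concern what the distribution determines. Here the distribution always determines the direct effects, and we ask whether a given use of instruments preserves them.

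Several tools are borrowed. Cycle conditions for the sign of a determinant go back to \cite{bassett}, and sign arguments through the Cauchy--Binet formula are standard for reaction networks \cite{muller}. Lemma~\ref{lem:normal} is a variant of the characterizations of normality by linear regression in \cite{kagan}. The quantity in Theorem~\ref{thm:size} is a rectangular version of Bristol's relative gain from control theory \cite{bristol}. The stacked estimator applies the generalized method of moments \cite{hansen}, and $9/8$ is the Kantorovich constant for condition number two.

\section{Method}

\subsection{Framework overview with several mediators}

There are $K\ge2$ traits. Trait $1$ is the exposure and the others are mediators. Let $\beta_j\in\mathbb R^K$ contain the associations of SNP $j$ with these traits. Its association with the outcome is
\[
\beta_{Y_j}=\vartheta^\top\beta_j+\alpha_j,\qquad \vartheta=(\theta,\tau_Y^\top)^\top .
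\]
Here $\theta$ is the direct effect of the exposure, $\tau_Y$ contains the direct effects of the mediators, and $\alpha_j$ is pleiotropy. If $\tau_X$ contains the total effects of the exposure on the mediators, the mediation effect is $\tau=\tau_X^\top\tau_Y$. MAGIC estimates $\tau_X$ from separate univariable equations, so we focus on $\vartheta$.

Except where stated, standard errors are constant within each GWAS, and we choose units that make them one. Limits are taken as $p\to\infty$ with the law of a SNP fixed. We drop the index $j$ for a generic SNP.

\begin{assumption}[Summary data]\label{as:data}
The pairs $(\beta_j,\alpha_j)$, $j=1,\dots,p$, are independent and identically distributed with finite fourth moments. They satisfy $\E[\alpha\mid\beta]=0$, and $\Sigma=\E[\beta\beta^\top]$ is positive definite. We observe $\hat\beta_j=\beta_j+e_j$ and $\hat\beta_{Y_j}=\beta_{Y_j}+e_{Y_j}$. All error coordinates are independent $\mathcal N(0,1)$ variables, independent of the true effects.
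\end{assumption}

\subsection{Bias-corrected equations and instrument rules}

Fix $\lambda,\eta>0$ and draw $Z_j\sim\mathcal N(0,\eta^2I)$ independently. As in \cite{lyu}, the instruments for trait $k$ are $\mathcal S_k=\{j:|\hat\beta_{kj}+Z_{kj}|>\lambda\}$. The \emph{selection pattern} of SNP $j$ is $R_j=\{k:j\in\mathcal S_k\}$. An effect of size $x$ is selected with probability
\[
\pi(x)=\Phi\Big(\frac{x-\lambda}{\sqrt{1+\eta^2}}\Big)+\Phi\Big(\frac{-x-\lambda}{\sqrt{1+\eta^2}}\Big).
\]
Write $\pi_0=\pi(0)$. The choice $(\lambda,\eta)=(4.06,0.5)$ of \cite{lyu} gives $\pi_0\approx2.8\times10^{-4}$.

Put $\check\beta=\hat\beta-Z/\eta^2$, and define
\[
\hat\beta_{\bc}=\E[\check\beta\mid\hat\beta,R],\qquad
\hat Q=\E[\check\beta\check\beta^\top\mid\hat\beta,R]-(1+\eta^{-2})I .
\]
These expectations integrate over $Z$ only. Evaluating the truncated normal moments gives the bias-corrected estimates of \cite[Section 2.4]{lyu}, with $\hat Q=\hat\beta_{\bc}\hat\beta_{\bc}^\top-\diag(\hat\varsigma)$ in their notation. Given $\beta$, the vector $\check\beta$ is $\mathcal N(\beta,(1+\eta^{-2})I)$ and is independent of $\hat\beta+Z$. Hence, for every value of $\beta$ and every pattern,
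\begin{equation}\label{eq:unbiased}
\E[\hat\beta_{\bc}\mid\beta,R]=\beta,\qquad \E[\hat Q\mid\beta,R]=\beta\beta^\top .
\end{equation}
It follows that $\xi_j(x)=\hat\beta_{j,\bc}\hat\beta_{Y_j}-\hat Q_jx$ satisfies $\E[\xi(\vartheta)\mid\beta,R]=0$.

An \emph{instrument rule} assigns a fixed $K\times K$ matrix $H(R)$ to each pattern, and estimates $\vartheta$ by solving
\begin{equation}\label{eq:rule}
\sum_{j=1}^pH(R_j)\,\xi_j(x)=0 .
\end{equation}
Every rule has unbiased equations. Its design matrix and moment covariance are
\[
\sM_H=\E[H(R)\beta\beta^\top],\qquad \sU_H=\E[H(R)\xi(\vartheta)\xi(\vartheta)^\top H(R)^\top].
\]
We call the rule \emph{identified} if $\sM_H$ is invertible, and then set $\sV_H=\sM_H^{-1}\sU_H\sM_H^{-\top}$.

Let $D_R$ be the diagonal projection on the coordinates in $R$. MAGIC is the rule $H(R)=D_R$, whose $k$th equation is a sum over $\mathcal S_k$. For $K=2$ these are exactly the equations for $(\theta,\tau_Y)$ in \cite{lyu}. We write $\hat\vartheta,\sM,\sU,\sV$ for this rule. The \emph{pooled} rule is $H(R)=\one_{(R\ne\emptyset)}I$, and carries the subscript $\cup$. It is debiased MVMR on the union of the sets, with the same selection corrections.

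\subsection{The challenge raised by an asymmetric design matrix}

The pooled rule is always identified, because every SNP has a positive chance of selection and so $\sM_\cup$ is positive definite. For MAGIC,
\begin{equation}\label{eq:M}
\sM=\E[g(\beta)\beta^\top],\qquad g(x)=x\,\pi(x),
\end{equation}
with $g$ applied to each coordinate. Different rows weight the SNPs differently.

A noise-free caricature shows what can happen. Take 18 SNPs with $(\beta_X,\beta_M)=(20,5)$, 200 with $(6,3)$, and 9 with $(0,5)$. One may think of them as acting on the exposure, on a shared factor, and on the mediator. Select an entry when it exceeds $4.06$. The separate and pooled design matrices are
\[
\begin{bmatrix}14400&5400\\1800&675\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}14400&5400\\5400&2475\end{bmatrix}.
\]
The first is singular and the second is not. Removing the nine SNPs specific to the mediator would make the first invertible. Adding good instruments has therefore destroyed identification.

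\subsection{Proposed method: stacking winners and losers}

For each selected SNP, MAGIC discards the equations of the traits for which that SNP lost. We keep them as a second block:
\[
H_{\st}(R)=\begin{bmatrix}D_R\\ \one_{(R\neq\emptyset)}(I-D_R)\end{bmatrix}.
\]
Define $\sM_{\st}$ and $\sU_{\st}$ as above, using this $2K\times K$ matrix. Let $\hat\sM_{\st}=p^{-1}\sum_jH_{\st}(R_j)\hat Q_j$, and let $\hat\sU_{\st}$ be the sample second moment matrix of $H_{\st}(R_j)\xi_j(\hat\vartheta_\cup)$. The stacked estimator and its covariance estimator are
\[
\hat\vartheta_{\st}=\hat\sV_{\st}\hat\sM_{\st}^\top\hat\sU_{\st}^{-1}\,\frac1p\sum_{j}H_{\st}(R_j)\hat\beta_{j,\bc}\hat\beta_{Y_j},
\qquad
\hat\sV_{\st}=(\hat\sM_{\st}^\top\hat\sU_{\st}^{-1}\hat\sM_{\st})^{-1}.
\]
They use the same SNPs and the same corrected statistics as MAGIC.

\section{Theoretical investigation}

We first link the rank of $\sM$ to the behavior of the estimator. We then characterize the diagrams that guarantee full rank, examine other rules, and finish with the oracle comparison. All proofs are in the Supplementary Material below.

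\subsection{Notations and assumptions}

For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

A \emph{diagram} $\mathcal G$ has the $K$ traits and $L\geq0$ unobserved heritable factors $F_1,\dots,F_L$ as nodes. Its edges run from a trait to another trait, or from a factor to a trait. Feedback among traits is allowed. The outcome is not a node, and the factors reach it only through the traits. Confounders that are not heritable do not affect SNP associations and are omitted.

\begin{assumption}[Independent genetic sources]\label{as:source}
The associations satisfy
\[
\beta=B\beta+\Gamma s,\qquad \Gamma=[\,\diag(\gamma),\ \Lambda\,].
\]
The sources $s_1,\dots,s_{K+L}$ are independent, with mean zero, variance one and finite fourth moments, and $\E[\alpha\mid s]=0$. The coefficients are \emph{admissible}: $B_{k'k}=0$ unless $k\to k'$; $\Lambda_{k\ell}=0$ unless $F_\ell\to k$; every $\gamma_k$ is positive; and $B$ has spectral radius below one.
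\end{assumption}

Thus $\delta_k=\gamma_ks_k$ is the effect of a SNP directly on trait $k$, and we call $s_k$ the \emph{own source} of that trait. The source $s_{K+\ell}$ is the effect on $F_\ell$. The spectral condition is automatic without feedback. We have
\[
\beta=As,\qquad A=(I-B)^{-1}\Gamma,\qquad \Sigma=AA^\top .
\]
The diagram with the single edge $1\to2$ gives a random-effects version of the model in \cite{lyu}.

\begin{defn}[Mixed cycle]
A mixed cycle is a cyclic sequence of $r\ge2$ distinct traits $k_1,\dots,k_r$ with a step from each to the next. A step is either \emph{causal}, $k_i\to k_{i+1}$, or \emph{confounded}, $k_i\leftarrow F\to k_{i+1}$. Different confounded steps use different factors.
\end{defn}

Equivalently, erase the arrowheads on the factor edges. Then $\mathcal G$ has no mixed cycle exactly when the result is a chain graph whose undirected components are trees.

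\begin{lem}\label{lem:rank}
Let Assumption \ref{as:data} hold.
\begin{enumerate}
\item[(1)] For every identified rule, $\sqrt p\,(\hat\vartheta_H-\vartheta)\overset{d}{\to}\mathcal N(0,\sV_H)$.
\item[(2)] If $\sM$ is singular, MAGIC is inconsistent:
\[
\lim_{\eps\downarrow0}\limsup_{p\to\infty}\,\mathbb P(\text{its equations have a root within $\eps$ of }\vartheta)=0 .
\]
\item[(3)] If the kernel of $\sM$ is spanned by one vector $v\ne0$, then $\hat\vartheta-\vartheta\overset{d}{\to}(\zeta_1/\zeta_2)\,v$, where $\zeta_1,\zeta_2$ are centered and jointly normal with positive variances.
\end{enumerate}
\end{lem}

\subsection{A graphical criterion for identification}

\begin{thm}\label{thm:graph}
Let Assumptions \ref{as:data} and \ref{as:source} hold. Fix $\mathcal G$, $\lambda$, $\eta$, $\vartheta$ and the law of $(s,\alpha)$.
\begin{enumerate}
\item[(1)] If $\mathcal G$ has no mixed cycle, then for all admissible coefficients
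\[
\det\sM\ \ge\ \max\Big\{\prod_{k=1}^K\E[g(\beta_k)\delta_k],\ \ \pi_0^K\det\Sigma\Big\}>0 .
\]
The constant $\pi_0^K$ cannot be increased.
\item[(2)] Suppose $\mathcal G$ has a mixed cycle, the sources are symmetric, and at most one source is normal. Then there are admissible coefficients, nonzero on every edge, at which $\sM$ is singular. Along a line segment ending at this point, $\|\sV\|\to\infty$ while $\sV_\cup$ stays bounded.
\end{enumerate}
Hence, for sources as in (2), MAGIC is identified for all admissible coefficients if and only if $\mathcal G$ has no mixed cycle.
\end{thm}

The source distributions in part (2) are given in advance and are not chosen to produce a counterexample. They may, for instance, be any mixtures with positive mass at zero and a centered normal component. Some non-normality is necessary: if all sources are normal, Stein's identity gives $\sM=\diag(\E g'(\beta_k))\,\Sigma$, which is invertible. The condition of at most one normal source is familiar because it yields identification in independent component analysis \cite{comon}. Here it permits identification to be lost.

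Part (1) does not need identical SNPs. Its proof also covers SNP-specific standard errors and source distributions, with $\sM$ replaced by the expected design matrix and $\Sigma$ by $\sum_j\E[\beta_j\beta_j^\top]/\sigma_{Y_j}^2$ in the second bound.

Failure does require the discarded entries to matter. Let $\mathsf L=\E[\one_{(R\neq\emptyset)}(I-D_R)\beta\beta^\top(I-D_R)]$. The Cauchy--Schwarz inequality gives
\[
x^\top\sM x\ \ge\ x^\top\sM_\cup x-(x^\top\mathsf Lx)^{1/2}(x^\top\sM_\cup x)^{1/2}.
\]
So MAGIC is identified, on any diagram, if $\sM_\cup-\mathsf L$ is positive definite. The problem belongs to the regime of conditionally weak instruments \cite{wu,grant}, where some contrast of traits is instrumented no more strongly than by the unselected effects.

\subsection{Critical sample sizes}

Theorem~\ref{thm:graph} fixes the sources and varies the coefficients. We now fix the causal effects and the genetic correlations, and vary the study sizes. Multiplying the GWAS sample size of trait $i$ by $t_i^2$ multiplies its standardized associations by $t_i$. We treat $t_i>0$ as continuous. The \emph{relative gain} of source $\ell$ for trait $k$ is
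\[
\rho_{k\ell}=A_{k\ell}\,(\Sigma^{-1}A)_{k\ell},
\]
which does not depend on the sample sizes. It is negative when the source moves $\beta_k$ in one direction, and moves the residual of $\beta_k$ on the other traits in the opposite direction.

\begin{thm}\label{thm:size}
Let Assumptions \ref{as:data} and \ref{as:source} hold, with coefficients such that $\rho_{k\ell}<-\pi_0/(1-\pi_0)$ for some $k,\ell$. Let $s_\ell$ be $\mathcal N(0,1/\eps)$ with probability $\eps$ and zero otherwise, and fix the laws of the other sources. For every sufficiently small $\eps$, and then all sufficiently large $t_i$ with $i\neq k$, there are at least two values of $t_k$ at which $\sM$ has rank $K-1$. At these values, $\hat\vartheta_i$ is inconsistent for every $i$ with $(\Sigma^{-1})_{ik}\neq0$.
\end{thm}

In this situation MAGIC is identified when the GWAS of trait $k$ is very small and when it is very large. It fails on the way from one to the other.

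\subsection{Rules that are always identified}

One might try to repair MAGIC by downweighting losers instead of dropping them, or by mixing the equations differently for each pattern. The next result rules out every such repair, if it is to work for arbitrary effect distributions. It does not use Assumption~\ref{as:source}.

\begin{thm}\label{thm:rigid}
Suppose an instrument rule $H$ is identified for every finitely supported symmetric law of $\beta$ with positive definite $\Sigma$. Then $H(R)=w(R)H_0$ for scalars $w(R)$ and one invertible matrix $H_0$. Conversely, every rule of this form with $w\geq0$ and $w\not\equiv0$ is identified under Assumption~\ref{as:data}.
\end{thm}

The matrix $H_0$ cancels from \eqref{eq:rule}. What remains is MVMR with one weight per SNP, common to all traits. The stacked estimator avoids this conclusion because it learns from the data how to combine its $2K$ equations.

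\begin{prop}\label{prop:stack}
Under Assumption \ref{as:data}, $\sqrt p\,(\hat\vartheta_{\st}-\vartheta)\overset{d}{\to}\mathcal N(0,\sV_{\st})$ and $\hat\sV_{\st}\overset{p}{\to}\sV_{\st}=(\sM_{\st}^\top\sU_{\st}^{-1}\sM_{\st})^{-1}$. Moreover $\sV_{\st}\preceq\sV_\cup$, and $\sV_{\st}\preceq\sV$ whenever MAGIC is identified.
\end{prop}

\subsection{Worst-case efficiency with known instrument sets}\label{sec:oracle}

This subsection replaces Assumptions \ref{as:data} and \ref{as:source} by the oracle setting of \cite{lyu}, with general standard errors. The vectors $\beta_j\neq0$ are fixed, and the projection $D_j$ on the nonzero coordinates of $\beta_j$ is known. The errors are $e_j\sim\mathcal N(0,\Xi_j)$, with $\Xi_j$ diagonal and positive definite, and $e_{Y_j}\sim\mathcal N(0,\sigma_{Y_j}^2)$. The errors and the $\alpha_j$ are mutually independent, and each $\alpha_j$ has mean zero and finite variance. Put
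\[
\xi_j^*(x)=\{\hat\beta_j\hat\beta_{Y_j}-(\hat\beta_j\hat\beta_j^\top-\Xi_j)x\}/\sigma_{Y_j}^2 .
\]
Oracle MAGIC solves $\sum_jD_j\xi_j^*(x)=0$, and debiased MVMR (DMVMR) solves $\sum_j\xi_j^*(x)=0$. Since $D_j\beta_j=\beta_j$, both have expected design matrix $\sM^*=\sum_j\beta_j\beta_j^\top/\sigma_{Y_j}^2$, which we assume invertible. With $\Psi_j=\operatorname{Var}\xi_j^*(\vartheta)$, their asymptotic (sandwich) covariance matrices are
\[
\sV^*=(\sM^*)^{-1}\Big(\sum_jD_j\Psi_jD_j\Big)(\sM^*)^{-1},\qquad
\sV^*_{\mathtt{DMVMR}}=(\sM^*)^{-1}\Big(\sum_j\Psi_j\Big)(\sM^*)^{-1}.
\]
Let $\nu_j=\sigma_{Y_j}^2+\operatorname{Var}\alpha_j+\vartheta^\top\Xi_j\vartheta$ and $q=\max_j\vartheta^\top\Xi_j\vartheta/\nu_j<1$.

\begin{thm}\label{thm:oracle}
In this setting,
\[
\sV^*\ \preceq\ \Big(1+\frac{q^2}{4(1+q)}\Big)\sV^*_{\mathtt{DMVMR}}\ \preceq\ \frac98\,\sV^*_{\mathtt{DMVMR}} .
\]
The constant $9/8$ is best possible, even for the variance of $\hat\tau_Y$ with one mediator and nested instrument sets. In the other direction, for every $\kappa>0$ there is a design with $\sV^*_{\mathtt{DMVMR}}=\frac{\kappa+K}{\kappa+1}\sV^*$.
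\end{thm}

With equal standard errors and $\theta=\tau_Y=0.2$, as in the oracle simulations of \cite{lyu}, the possible loss is below $0.13\%$ for every configuration of the sets. This agrees with their finding no loss outside their sufficient conditions.

\section{Examples}

Table~\ref{tab} applies Theorem~\ref{thm:graph} to common diagrams. The two examples after it are analytic applications of Theorem~\ref{thm:size}, with $(\lambda,\eta)=(4.06,0.5)$.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Diagram (the exposure points to every mediator) & Always identified\\
\midrule
Any acyclic network of traits, no shared factor & yes\\
Parallel mediators, all sharing one factor & yes\\
Parallel mediators, linked by factors in a tree & yes\\
Two parallel mediators sharing two factors & no\\
Three parallel mediators, a different factor for each pair & no\\
$M_1\to M_2$, and a factor shared by $M_1$ and $M_2$ & no\\
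One mediator, sharing a factor with the exposure & no\\
One mediator, with feedback to the exposure & no\\
\bottomrule
\end{tabular}
\caption{Identification of MAGIC for symmetric sources, at most one of them normal. The pooled and stacked estimators are consistent for $\vartheta$ in every row.}\label{tab}
\end{table}

\paragraph{Two related mediators.} Let $\beta_1=s_1$ and
\[
\beta_2=\tau_{X,2}\beta_1+s_2+2s_4+s_5,\qquad
\beta_3=\tau_{X,3}\beta_1+s_3+\tfrac12s_4+2s_5 .
\]
Each mediator has balanced pleiotropy relative to the exposure. The residual of $\beta_3$ on $(\beta_1,\beta_2)$ is $s_3-\frac12s_2-\frac12s_4+\frac32s_5$, with variance $15/4$. Hence $\rho_{34}=-1/15$, and Theorem~\ref{thm:size} applies. If $\tau_{X,3}\neq\tau_{X,2}/2$, the third column of $\Sigma^{-1}$ has no zero entry, so all three direct effects are estimated inconsistently at the critical sample sizes.

The same is then true of the mediation effect. The first row of $\sM$ is proportional to $(1,\tau_X^\top)$, and $\hat\tau_X$ consists of the corresponding sample ratios, so it is consistent. The null vector satisfies $\tau_X^\top(v_2,v_3)^\top=-v_1\ne0$. Lemma~\ref{lem:rank} gives $\hat\tau-\tau\overset{d}{\to}-v_1\zeta_1/\zeta_2$.

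\paragraph{One mediator and a shared factor.} Let $\beta_1=s_1+as_3$ and $\beta_2=\tau_X\beta_1+s_2+bs_3$. The factor can bias the univariable estimate of $\tau_X$, but the equations for $(\theta,\tau_Y)$ remain valid. Here
\[
\rho_{21}=-\frac{\tau_X\,ab}{1+a^2+b^2},
\]
which is negative whenever the confounding has the same sign as the causal effect. The values $\tau_X=a=b=0.1$ already satisfy the condition of Theorem~\ref{thm:size}, with a genetic correlation of about $0.11$. For such small coefficients, the required sparsity and sample sizes may be extreme.

\section{Conclusion}

With known instrument sets, giving each trait its own set can save a factor close to $K$ in variance and costs at most $12.5\%$. With selected sets it can cost identification. For independent symmetric sources with at most one normal, mixed cycles determine exactly when this is possible. The stacked estimator is asymptotically at least as precise as either design and needs no knowledge of the diagram.

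Our results assume independent SNPs, non-overlapping samples and a fixed number of traits. They do not bound the variance ratio for selected sets on diagrams without mixed cycles. They also do not say how often real GWAS lie near the singular set, which is an empirical question.

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma \ref{lem:rank}}

By Jensen's inequality, $\hat\beta_{\bc}$ has four finite moments, and $\hat Q$ and $\xi(\vartheta)$ have two. The error $e_Y$ enters $\xi(\vartheta)$ only through $\hat\beta_{\bc}e_Y$ and is independent of everything else. Hence, for any square or rectangular $H$,
\begin{equation}\label{eq:Ulower}
\sU_H\succeq\E[H(R)\hat\beta_{\bc}\hat\beta_{\bc}^\top H(R)^\top]\succeq\E[H(R)\beta\beta^\top H(R)^\top].
\end{equation}
The second step uses \eqref{eq:unbiased}. Keeping only the patterns $R=\{k\}$ gives, for MAGIC,
\begin{equation}\label{eq:Upos}
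\sU\succeq\diag\big(\E[\beta_k^2\one_{(R=\{k\})}]\big).
\end{equation}
The right side is positive definite, because every pattern has positive probability given $\beta$.

Let $\hat\sM_H=p^{-1}\sum_jH(R_j)\hat Q_j$ and $\bar\xi=p^{-1}\sum_jH(R_j)\xi_j(\vartheta)$. Equation \eqref{eq:rule} reads $\hat\sM_H(x-\vartheta)=\bar\xi$. Part (1) follows from the law of large numbers and the central limit theorem.

For (2), take $a\neq0$ with $a^\top\sM=0$. Every root $x$ satisfies
\[
|\sqrt p\,a^\top\bar\xi|\le\|\sqrt p\,a^\top\hat\sM\|\,\|x-\vartheta\| .
\]
The first factor on the right is bounded in probability. By \eqref{eq:Upos}, $\sqrt p\,a^\top\bar\xi$ has a nondegenerate normal limit. This proves (2).

For (3), the adjugate of $\sM$ is $c\,va^\top$ with $c\neq0$. Therefore $\operatorname{adj}\hat\sM=c\,va^\top+o_p(1)$ and $\det\hat\sM=c\,a^\top\hat\sM v+O_p(p^{-1})$. Let $(\zeta_1,\zeta_2)$ be the joint normal limit of $\sqrt p\,(a^\top\bar\xi,\ a^\top\hat\sM v)$. Cramer's rule gives the claim once we show $\operatorname{Var}\zeta_2>0$.

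If this variance were zero, then $a^\top D_R\hat Qv=0$ almost surely. Choose $k$ with $a_k\neq0$. On the event $R=\{k\}$, the quantity $(\hat Qv)_k$ is a fixed function of $\hat\beta$, and $\hat\beta$ has an everywhere positive density. That function would vanish Lebesgue almost everywhere. By \eqref{eq:unbiased}, we would have $b_k\,b^\top v=0$ for every $b\in\mathbb R^K$, which is false. \qed

\section{Proof of Theorem \ref{thm:graph}}

The function $\pi$ is even and increases in $|x|$. Hence $g$ is odd, $|g(x)|\le|x|$, and $g'(x)=\pi(x)+x\pi'(x)\geq\pi_0$. By \eqref{eq:M},
\[
\sM=CA^\top,\qquad C_{k\ell}=\E[g(\beta_k)s_\ell].
\]
By dominated convergence, $C$ and $\sM$ are continuous in the coefficients.

\subsection{Diagrams without a mixed cycle}

Replace $s_\ell$ by an independent copy $s_\ell'$, and let $\beta_k'$ be the resulting value of $\beta_k$. Then
\[
C_{k\ell}=\tfrac12\E[\{g(\beta_k)-g(\beta_k')\}(s_\ell-s_\ell')],\qquad \beta_k-\beta_k'=A_{k\ell}(s_\ell-s_\ell').
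\]
Since $g'\geq\pi_0$,
\begin{equation}\label{eq:sign}
A_{k\ell}=0\ \Longrightarrow\ C_{k\ell}=0,\qquad\text{and}\qquad A_{k\ell}C_{k\ell}\ge\pi_0A_{k\ell}^2 .
\end{equation}
The Cauchy--Binet formula gives $\det\sM=\sum_J\det C_J\det A_J$, where $J$ runs over the sets of $K$ sources and a subscript selects columns.

Fix $J$ with $\det A_J\ne0$. Then $\det\Gamma_J\neq0$, so there is a bijection $m$ from the traits to $J$ with $\Gamma_{k,m(k)}\neq0$ for all $k$. For $k\neq k'$, write $k\Rightarrow k'$ if $k\to k'$ or if $\Gamma_{k',m(k)}\neq0$. In the second case, $m(k)$ is the source of a factor shared by $k$ and $k'$. Since $m$ is injective, a simple directed cycle of $\Rightarrow$ would be a mixed cycle. Thus $\Rightarrow$ is acyclic.

Number the traits in a topological order of $\Rightarrow$, and order $J$ as $m(1),\dots,m(K)$. Then $B$ is strictly lower triangular and $\Gamma_J$ is lower triangular. Hence $A_J=(I-B)^{-1}\Gamma_J$ is lower triangular, and so is $C_J$ by \eqref{eq:sign}. Reordering both matrices in the same way does not change the product of their determinants, so
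\[
\det C_J\det A_J=\prod_kC_{k,m(k)}A_{k,m(k)}\ \geq\ \pi_0^K(\det A_J)^2 .
\]
Summing over $J$ gives $\det\sM\geq\pi_0^K\det\Sigma$. All terms are nonnegative, and the term of the $K$ own sources is $\prod_k\E[g(\beta_k)\delta_k]$. This gives the other bound. If $\Gamma$ is replaced by $u\Gamma$ and $u\downarrow0$, then $\det\sM/\det\Sigma\to\pi_0^K$. This proves part (1).

For SNP-specific source laws and standard errors $\sigma_{kj},\sigma_{Y_j}$, the expected design matrix is $CA^\top$ with $C_{k\ell}=\sum_j\sigma_{Y_j}^{-2}\E[\beta_{kj}\pi(\beta_{kj}/\sigma_{kj})s_{\ell j}]$. Then \eqref{eq:sign} holds with the lower bound multiplied by $\sum_j\operatorname{Var}(s_{\ell j})/\sigma_{Y_j}^2$. The same argument gives the extension stated after the theorem.

\subsection{Two tools for the converse}

The first tool makes selected rows linear. For $T=\diag(t)$ with $t\in(0,\infty)^K$, replacing $\beta$ by $T\beta$ replaces $(B,\Gamma)$ by $(TBT^{-1},T\Gamma)$. This preserves the diagram and the spectral radius. By dominated convergence,
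\begin{equation}\label{eq:linC}
t_i^{-1}\E[g(t_i\beta_i)s_\ell]\to A_{i\ell}\qquad\text{as }t_i\to\infty .
\end{equation}
The new design matrix is $TN(t)T$, where $N(t)_{ii'}=\E[\pi(t_i\beta_i)\beta_i\beta_{i'}]$. Row $i$ of $N(t)$ depends only on $t_i$. It tends to row $i$ of $\Sigma$ as $t_i\to\infty$, and to $\pi_0$ times that row as $t_i\downarrow0$. If $t_i\to\infty$ for all $i\neq k$, the limit of $N(t)\Sigma^{-1}$ agrees with the identity outside row $k$. Therefore
\begin{equation}\label{eq:linN}
\det N(t)\to\det\Sigma\cdot\E[\pi(t_k\beta_k)\,\beta_k\,(\Sigma^{-1}\beta)_k].
\end{equation}

The second tool shows that selection detects non-normality.

\begin{lem}\label{lem:normal}
Let $z,z'$ be independent and symmetric with variance one, and not both normal. Then there are $c,c'>0$ with $\E[g(cz+c'z')(z/c-z'/c')]\neq0$.
\end{lem}

\begin{proof}
Suppose the expectation always vanishes. Fix $c,c'>0$, and put $W=cz+c'z'$ and $W'=z/c-z'/c'$. Let $h(x)=x-g(x)=x\{1-\pi(x)\}$. Since $\E[WW']=0$, the hypothesis at $(tc,tc')$ gives $\E[h(tW)W']=0$ for all $t>0$.

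Define $f(u)=h(e^u)$ and the finite signed measure
\[
\mu(S)=\E[W'\operatorname{sgn}(W)\,\one_{(W\neq0,\ \log|W|\in S)}].
\]
As $h$ is odd, $\int f(u+x)\,\mu(dx)=0$ for every $u$. The function $f$ is positive and is $O(e^{-|u|})$. Its Fourier transform is therefore analytic in a strip and nonzero at the origin, so its real zeros are isolated. The Fourier transform of $\mu$ vanishes off these zeros, and by continuity it vanishes everywhere. Thus $\mu=0$, and
\[
\E[W'\sin W]=\int\sin(e^x)\,\mu(dx)=0 .
\]
Let $\varphi,\psi$ be the characteristic functions of $z,z'$. They are real, and $\varphi(c)\psi(c')=\E\cos W$. The last display says that
\[
\varphi'(c)\psi(c')/c=\varphi(c)\psi'(c')/c'\qquad\text{for all }c,c'>0 .
\]
Letting $c'\downarrow0$ gives $\varphi'(c)=-c\,\varphi(c)$, so $z$ is normal. Letting $c\downarrow0$ shows that $z'$ is normal too, a contradiction.
\end{proof}

\subsection{Diagrams with a mixed cycle}

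\paragraph{Reduction.} It suffices to find coefficients with $\det\sM<0$ that are admissible except that some $\gamma_k$ may be zero. A small perturbation then makes every $\gamma_k$ positive and every edge coefficient nonzero, while keeping $\det\sM<0$.

Given such a point, consider the admissible segment $(uB,[\diag(\gamma),u\Lambda])$, $0\leq u\leq1$. At $u=0$, the matrix $\sM$ is diagonal with positive entries. Hence $\det\sM$ has a first zero $u^*\in(0,1)$. On the segment, $\sU$ is uniformly positive definite by \eqref{eq:Upos} and continuity. So $\|\sV\|\geq\lambda_{\min}(\sU)\|\sM^{-1}\|^2\to\infty$ as $u\uparrow u^*$. Meanwhile $\sM_\cup$ is uniformly positive definite and $\sU_\cup$ is bounded, so $\sV_\cup$ is bounded.

Take a mixed cycle and label its traits $1,\dots,r$, with indices modulo $r$. Set $\beta_k=s_k$ for each trait off the cycle. These traits contribute a positive diagonal block to $\sM$, and we ignore them. Attach a source $z_i$ to the step from $i$ to $i+1$. It is the own source of $i$ if the step is causal, and the source of the shared factor otherwise. These $r$ sources are distinct, so Lemma~\ref{lem:normal} applies to any two of them. We use no other source on the cycle. Thus $A$ and $C$ are $r\times r$, and $\det\sM=\det C\det A$. All constants $c_i$ below are positive.

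\paragraph{Case 1: every step is causal.} Let $W=\sum_ic_iz_i$ and $w_i=\E[g(W)z_i]/c_i$. Choose $c_1,c_2$ from Lemma~\ref{lem:normal}, and the remaining $c_i$ so small that $w_1\neq w_2$. Since the indices are cyclic, $w_k<w_{k+1}$ for some $k$. For $0<\omega<1$, define
\[
\beta_i=\omega\beta_{i-1}+(1-\omega^r)c_iz_i,\qquad\text{that is,}\qquad \beta_i=\sum_{d=0}^{r-1}\omega^dc_{i-d}z_{i-d}.
\]
The spectral radius of $B$ is $\omega$. The variable $W'=z_k/c_k-\omega z_{k+1}/c_{k+1}$ satisfies $\E[\beta_iW']=0$ for $i\neq k$, and $\E[\beta_kW']=1-\omega^r$. It is a linear function of $\beta$ because $A$ is invertible. Hence $W'=(1-\omega^r)(\Sigma^{-1}\beta)_k$.

As $\omega\uparrow1$, we have $\E[g(\beta_k)W']\to w_k-w_{k+1}<0$. Fix $\omega$ for which this expectation is negative. By \eqref{eq:linN} with $t_k=1$, rescaling the other traits gives $\det\sM<0$.

\paragraph{Case 2: every step is confounded.} Trait $i$ may load on $z_{i-1}$ and $z_i$. Put
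\[
\beta_2=c_2z_2-(1-\eps)c_1z_1,\qquad \beta_i=c_iz_i-c_{i-1}z_{i-1}\quad(i\neq2).
\]
Then $\det A=\eps\prod_ic_i$. The $r-1$ rows of $A$ other than row $2$ are linearly independent and orthogonal to $n=(1/c_1,\dots,1/c_r)$. At $\eps=0$, the inner product of row $2$ of $C$ with $n$ is
\[
\E[g(c_2z_2-c_1z_1)(z_2/c_2+z_1/c_1)].
\]
By Lemma~\ref{lem:normal} for $(z_2,-z_1)$, we can choose $c_1,c_2$ to make it nonzero. By \eqref{eq:linC}, a fixed large rescaling of the traits $i\neq2$ then makes $C$ invertible at $\eps=0$. For small $\eps$, the sign of $\det C$ is constant, while $\det A$ has the sign of $\eps$. One sign of $\eps$ gives $\det\sM<0$.

\paragraph{Case 3: both kinds of step occur.} Cutting the cycle at its confounded steps divides the traits into runs $a,a+1,\dots,b$ joined by causal steps, where $a=b$ is allowed. For such a run, $z_{a-1}$ belongs to a factor pointing to $a$, and $z_b$ to a factor pointing to $b$. The sources $z_a,\dots,z_{b-1}$ are own sources. With a separate parameter $\eps_b$ for each run, put
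\[
\beta_i=\sum_{\ell=a-1}^{i}c_\ell z_\ell\quad(a\leq i<b),\qquad
\beta_b=\sum_{\ell=a-1}^{b-1}c_\ell z_\ell+\eps_bz_b .
\]
This conforms to the diagram, with coefficient one on each causal step. The matrix $B$ is nilpotent, so $\det A=\det\Gamma$. The entry of $\Gamma$ in position $(i,z_i)$ is $c_i$ for a causal step and $\eps_i$ for a confounded step. Its only other nonzero entries are in positions $(i+1,z_i)$ for confounded steps. Since some step is causal, these do not form a full cycle. Therefore
\begin{equation}\label{eq:detA}
\det A=\prod_{i\text{ causal}}c_i\prod_{i\text{ confounded}}\eps_i .
\end{equation}

When all $\eps_b$ are zero, $C$ splits into square blocks, one for each run, with rows $a,\dots,b$ and columns $z_{a-1},\dots,z_{b-1}$. Different blocks involve different constants $c_\ell$. If $a=b$, the block is a positive number by \eqref{eq:sign}. If $a<b$, rows $a,\dots,b-1$ of the corresponding block of $A$ are linearly independent. They are orthogonal to $n=(1/c_{a-1},-1/c_a,0,\dots,0)$. The inner product of row $b$ of $C$ with $n$ is
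\[
\E\Big[g\Big(\sum_{\ell=a-1}^{b-1}c_\ell z_\ell\Big)\Big(\frac{z_{a-1}}{c_{a-1}}-\frac{z_a}{c_a}\Big)\Big].
\]
This is nonzero if $c_{a-1},c_a$ come from Lemma~\ref{lem:normal} and the other constants of the block are small. By \eqref{eq:linC}, a fixed large rescaling of the traits $a,\dots,b-1$ makes the block of $C$ invertible.

Thus $\det C$ has a constant nonzero sign for all small $(\eps_b)$. Rescaling multiplies \eqref{eq:detA} by a positive constant. We can therefore choose the signs of the $\eps_b$ so that $\det C\det A<0$. \qed

\section{Proof of Theorem \ref{thm:size}}

Write $\beta_k=a s_\ell+W$ and $(\Sigma^{-1}\beta)_k=a's_\ell+W'$, where $(W,W')$ is independent of $s_\ell$ and its law does not depend on $\eps$. Then $aa'=\rho_{k\ell}$, so $a\neq0$. Also $\E[WW']=1-\rho_{k\ell}$, because $\E[\beta_k(\Sigma^{-1}\beta)_k]=1$. Let $\zeta$ be an independent standard normal variable. At $t_k=\eps^{1/4}$, the expectation in \eqref{eq:linN} equals
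\[
(1-\eps)\,\E[\pi(\eps^{1/4}W)WW']
+\E\big[\pi(\eps^{-1/4}a\zeta+\eps^{1/4}W)(a\zeta+\sqrt\eps\,W)(a'\zeta+\sqrt\eps\,W')\big].
\]
By dominated convergence, it tends to $\pi_0(1-\rho_{k\ell})+\rho_{k\ell}<0$ as $\eps\downarrow0$.

Fix a small $\eps$, and take all $t_i$ with $i\neq k$ large. Then $\det N(t)<0$ at $t_k=\eps^{1/4}$. As $t_k$ tends to zero or to infinity, row $k$ tends to a positive multiple of row $k$ of $\Sigma$. The other rows are close to those of $\Sigma$, so $\det N(t)$ is eventually positive in both limits. Hence it has a zero on each side of $\eps^{1/4}$.

The rows $i\neq k$ are linearly independent, so the rank at each zero is $K-1$. Their common kernel tends to the line through column $k$ of $\Sigma^{-1}$ as the $t_i$ grow. For large $t_i$, the null vector of $TN(t)T$ is therefore nonzero in every coordinate $i$ with $(\Sigma^{-1})_{ik}\neq0$. Lemma~\ref{lem:rank}(3) completes the proof. \qed

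\section{Proofs of Theorem \ref{thm:rigid} and Proposition \ref{prop:stack}}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
For $b\in\mathbb R^K$, let
\[
P_b(R)=\prod_{k\in R}\pi(b_k)\prod_{k\notin R}\{1-\pi(b_k)\},\qquad G(b)=\sum_RP_b(R)H(R)b .
\]
The map $G$ is odd and real analytic, and $\sM_H=\E[G(\beta)\beta^\top]$. The laws in the theorem form a convex set, so $\det\sM_H$ has the same sign on all of them. Apply this to the uniform law on $\pm b^1,\dots,\pm b^K$. It follows that
\[
\det[G(b^1),\dots,G(b^K)]\cdot\det[b^1,\dots,b^K]
\]
has one nonzero sign over all bases $b^1,\dots,b^K$.

Fix a basis with $b^1=b$, a number $t>0$, and $i\geq2$. Replacing $b^i$ by $tb+\eps b^i$ multiplies the second determinant by $\eps$. So the first determinant changes sign with $\eps$ and vanishes at $\eps=0$. This says that the $i$th coordinate of $G(tb)$ in the basis $G(b^1),\dots,G(b^K)$ is zero. Hence $G(tb)\wedge G(b)=0$, where $x\wedge y=xy^\top-yx^\top$.

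Let $G_d$ be the first nonzero homogeneous term in the Taylor series of $G$ at zero, of degree $d$. Dividing by $t^d$ and letting $t\downarrow0$ gives
\[
\sum_RP_b(R)\,\{G_d(b)\wedge H(R)b\}=0\qquad\text{for all }b .
\]
The functions $b\mapsto P_b(R)$ are linearly independent over the polynomials. Indeed, suppose $\pi f_1+(1-\pi)f_0=0$ for polynomials $f_0,f_1$ in one variable. Since $1-\pi$ decays faster than any power, $f_1$ tends to zero at infinity. Thus $f_1=0$, and then $f_0=0$. Applying this to one coordinate at a time proves the claim.

Consequently $G_d(b)\wedge H(R)b=0$ for every $R$ and $b$. As $G_d\neq0$ on a dense set,
\[
H(R)b\wedge H(R')b=0\qquad\text{for all }R,R',b .
\]
If every $H(R)$ had rank at most one, evaluating at a $b$ outside the kernels of the nonzero ones would show that they share a range. Then $\sM_H$ would have rank at most one, which is excluded. So some $H_0=H(R_0)$ has rank at least two.

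Fix $R$. Whenever $H_0b\neq0$, we have $H(R)b=c(b)H_0b$ for a scalar $c(b)$. If $H_0b$ and $H_0b'$ are linearly independent, linearity gives $c(b)=c(b+b')=c(b')$. If they are parallel, compare each with a third vector whose image is independent of them. Thus $c$ is a constant $w(R)$, and $H(R)=w(R)H_0$ by density.

Finally, $\sM_H=H_0\,\E[w(R)\beta\beta^\top]$. This shows that $H_0$ is invertible. It also proves the converse, since every $P_b(R)$ is positive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stack}]
Since $[I,I]\sM_{\st}=\sM_\cup$, the matrix $\sM_{\st}$ has full column rank. Suppose $(a,a')\in\mathbb R^{2K}$ is in the kernel of $\sU_{\st}$. By \eqref{eq:Ulower} on the event $R=\{k\}$, and since $P_\beta(\{k\})>0$, we get $a_k\beta_k+\sum_{i\neq k}a_i'\beta_i=0$ almost surely. As $\Sigma$ is positive definite, these coefficients vanish. Varying $k$, with $K\ge2$, gives $a=a'=0$. So $\sU_{\st}$ is invertible.

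The pooled estimator is consistent, and $\xi_j(x)$ is affine in $x$ with square integrable coefficients. Hence $\hat\sU_{\st}$ and $\hat\sM_{\st}$ are consistent, and the central limit theorem gives the stated limit.

Let $E_0=\sV_{\st}\sM_{\st}^\top\sU_{\st}^{-1}$. Any $K\times2K$ matrix $E$ with $E\sM_{\st}=I$ satisfies
\[
E\sU_{\st}E^\top-\sV_{\st}=(E-E_0)\sU_{\st}(E-E_0)^\top\succeq0 .
\]
The choices $E=\sM_\cup^{-1}[I,I]$ and $E=\sM^{-1}[I,0]$ give the two comparisons.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}

Let $r_j=\alpha_j+e_{Y_j}-\vartheta^\top e_j$, which has variance $\nu_j$. Then $\sigma_{Y_j}^2\xi_j^*(\vartheta)=\beta_jr_j+(e_jr_j+\Xi_j\vartheta)$. The two terms are centered and uncorrelated. The formula for normal fourth moments gives, as in \cite{wu},
\[
\sigma_{Y_j}^4\Psi_j=\nu_j\beta_j\beta_j^\top+\Omega_j,\qquad
\Omega_j=\nu_j\Xi_j+\Xi_j\vartheta\vartheta^\top\Xi_j .
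\]
The projection $D_j$ leaves the first term unchanged, so it suffices to compare $D_j\Omega_jD_j$ with $\Omega_j$. Since $D_j$ commutes with $\Xi_j$, we may replace $\Omega_j$ by $I+uu^\top$, where $u=\Xi_j^{1/2}\vartheta/\sqrt{\nu_j}$ and $\|u\|^2\leq q$.

Split $x=(x_1,x_2)$ and $u=(u_1,u_2)$ into the coordinates that $D_j$ keeps and drops. Put $a=\|u_1\|^2$ and $b=\|u_2\|^2$. Then
\[
x^\top D_j(I+uu^\top)D_jx=\|x_1\|^2+(u_1^\top x_1)^2,\qquad
\min_{x_2}\,x^\top(I+uu^\top)x=\|x_1\|^2+\frac{(u_1^\top x_1)^2}{1+b}.
\]
Because $(u_1^\top x_1)^2\leq a\|x_1\|^2$, the first quantity is at most the second times
\[
\frac{1+a}{1+a/(1+b)}=1+\frac{ab}{1+a+b}\leq1+\frac{q^2}{4(1+q)}\leq\frac98 .
\]
Summing over $j$ proves the bound.

For sharpness, take $K=2$, unit standard errors, $\alpha_j=0$ and $\theta=\tau_Y=t$. Let a fraction $\eps$ of the SNPs have $\beta_j=(3,1)^\top$, and the rest have $\beta_j=(0,\pm\eps)^\top$. The instrument sets are nested. For $x=(-1/3,1)^\top$, the vector $\sM^*x$ is a nonzero multiple of $(0,1)^\top$. The ratio of the two variances of $\hat\tau_Y$ is therefore $\sum_jx^\top D_j\Psi_jD_jx\big/\sum_jx^\top\Psi_jx$. All $\Omega_j$ equal one matrix $\Omega$, and as $\eps\downarrow0$ the ratio tends to
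\[
\frac{\Omega_{22}}{x^\top\Omega x}=\frac{9(1+3t^2)}{10+24t^2}.
\]
This tends to $9/8$ as $t\to\infty$.

For the last claim, take $\vartheta=0$, $\alpha_j=0$, unit standard errors, and $K$ disjoint sets of $n$ SNPs, each with an effect of size $\sqrt\kappa$ on one trait. Then $\sM^*=n\kappa I$, while $\sum_jD_j\Psi_jD_j=n(\kappa+1)I$ and $\sum_j\Psi_j=n(\kappa+K)I$. \qed

\end{document}
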